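\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{exmpl}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\util}{\boldsymbol{u}}
\newcommand{\vtil}{\boldsymbol{v}}
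\newcommand{\Shat}{\widehat{S}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On Submodular Contextual Bandits with $d$ Unknown Components:\\ The Optimal Ratio Is $\Theta(d^{-1/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which actions are independent sets of a matroid and the mean reward is a context-dependent nonnegative combination of $d$ monotone submodular functions. These functions are arbitrary and unknown, and no regression oracle is assumed. We show that the largest multiple of the per-context optimum against which polynomial regret is always possible is $\Theta(d^{-1/3})$. This ratio is attained with regret $\widetilde{\cO}(\sqrt n)$ in the horizon $n$, for every matroid and for adaptively chosen contexts. For observed, well-conditioned i.i.d.\ weights it is attained in polynomial time, with regret $\widetilde{\cO}(n^{3/4})$. Both methods assemble a solution for a new context from pieces of solutions for other contexts. The matching lower bound is information-theoretic, holds under a fixed cardinality constraint, and is built from low-degree polynomials over a finite field.
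\end{abstract}

\section{Introduction}

This paper concerns contextual bandits with submodular rewards in which the submodular functions themselves have to be learned. A matroid $\cM=([A],\cI)$ of rank $k\ge1$ is fixed and known. In each of $n$ rounds, the learner sees a context $x_t\in\cX$, selects $S_t\in\cI$, and receives one number $r_t\in[0,1]$ with conditional mean
\begin{align}\label{eq:model}
 \util^*(S_t,x_t)=\sum_{i=1}^d\lambda^*_i(x_t)\,\vtil_i(S_t).
\end{align}
Each \emph{component} $\vtil_i:2^{[A]}\to[0,1]$ is monotone and submodular with $\vtil_i(\emptyset)=0$. Nothing else about it is known. The weight map $\lambda^*$ takes values in $\Delta=\{\lambda\in\reals_+^d:\sum_i\lambda_i\le1\}$, and is either known or belongs to a known class. We take $A,n\ge2$. Performance is measured against a fraction $c\le1$ of the best set for each context:
\begin{align}\label{eq:regret}
 \Reg_c(n)=\En\sum_{t=1}^n\Big[c\cdot\max_{S\in\cI}\util^*(S,x_t)-\util^*(S_t,x_t)\Big].
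\end{align}

Foster and Rakhlin \cite{FR} obtain $c=1/2$ and $c=1-e^{-1}$ by a reduction to online regression. The efficient oracles they give for models such as \eqref{eq:model} treat the components as known and fit only the weights. Once the components are unknown, there are exponentially many values to fit. Without contexts this does no harm, since a submodular function can be approximately maximized from bandit feedback without being estimated. We ask how much of this survives when the function changes with the context.

Call a regret bound \emph{polynomial} if it is at most $(Ad)^Cn^{1-\delta}$ for constants $C>0$ and $\delta\in(0,1]$. Ignoring the contexts gives a ratio of order $1/d$, because the maximizer of some single component earns a $1/d$ share of the cumulative optimum. Choosing among polynomially many stored sets cannot do much better than $d^{-1/2}$ (Remark~\ref{rem:menu}). Our main result determines the answer up to a constant factor:
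\begin{center}
\emph{The best ratio attainable with polynomial regret, uniformly over $A$ and $\cM$, is $c=\Theta(d^{-1/3})$.}
\end{center}
Write $\rho=\lceil d^{1/3}\rceil$ throughout. Proposition~\ref{prop:main} attains $c=1/(64\rho)$ with square-root regret, for adaptively chosen contexts and unknown weights. Its algorithm is not computationally efficient. Proposition~\ref{prop:efficient} attains $c=1/(26\rho)$ in polynomial time when the weights are observed, i.i.d.\ and well conditioned. Proposition~\ref{prop:lower} shows that polynomial regret forces $c=\cO_{C,\delta}(d^{-1/3})$, even in this easier setting and with unlimited computation.

Both algorithms work with a \emph{library} of feasible sets, each stored with the marginal value of each of its items for each component. For a new context, a linear program lets every component draw on different parts of different stored sets, provided that these parts fit together under the matroid constraint. Our key inequality says that, on average over any long list of contexts, the solutions of the other contexts recombine into an $\cO(d^{1/3})$-approximation for the one left out. For the lower bound, we identify components with points of a three-dimensional space over a finite field, items with curves, and contexts with surfaces.

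The following situation illustrates the model.

\begin{exmpl}
A search engine displays $k$ out of $A$ products, possibly with quotas on categories. A user has one of $d$ intents, and a classifier maps the query $x$ to a distribution $\lambda^*(x)$ over intents. A user with intent $i$ clicks on the slate $S$ with probability $\vtil_i(S)$. The engine observes the click but never the intent. It is prepared to assume diminishing returns, but has no model of which products substitute for one another.
\end{exmpl}

\paragraph{Prior work}
The closest work is \cite{FR}. It allows time-varying matroids and components that depend on the context, which we do not, but it needs a model class with small regression regret. Linear submodular bandits \cite{YG} also assume known components. Bandit maximization of arbitrary monotone submodular functions goes back to \cite{SG}. Recent results at $c=1-e^{-1}$ include square-root regret for a cardinality constraint \cite{NT}, and $n^{2/3}$ regret for general matroids with exact \cite{WZ} or noisy \cite{QA} observations. These guarantees are relative to one fixed set. In multiobjective optimization, the general constructions of approximate convex Pareto sets \cite{DY} serve all weight vectors, but have size exponential in $d$. Limits on learning a single submodular function, and on optimizing it from passive samples, appear in \cite{BH,BRS}. They do not settle our question, in which the learner chooses its sets and the case $d=1$ is easy. We know of no earlier determination of the optimal ratio for \eqref{eq:model}.

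Several tools are borrowed. Additive lower bounds built from marginal values are standard \cite{LLN}, and the certificate in Lemma~\ref{lem:cert} and its rounding follow \cite{CCPV}. Algorithm~\ref{alg:one} combines local search \cite{FNW,FR} with \textsf{Exp4} \cite{ACFS} and the stationary-distribution device of \cite{BM}. Policies over base exchanges are also learned in \cite{WZ}. The lower bound uses the matroids of Balcan and Harvey \cite{BH}, together with the encoding of a polynomial by its restrictions that is familiar from low-degree testing \cite{RS}. The new ingredients are Lemma~\ref{lem:loo} and the hard instance of Section~\ref{sec:lower}.

Section~\ref{sec:structure} presents the structural results on libraries, and Section~\ref{sec:algos} turns them into two algorithms. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:examples} specializes the results to two models. Proofs not given in the text are in the appendix.

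\section{Structure of Solutions Across Contexts}\label{sec:structure}

For $\lambda\in\reals_+^d$, let $\util_\lambda=\sum_i\lambda_i\vtil_i$ and $\opt(\lambda)=\max_{S\in\cI}\util_\lambda(S)$. For a set function $f$, write $f(T\mid S)=f(S\cup T)-f(S)$. Let $\cP$ be the convex hull of the indicator vectors of independent sets.

Given a matrix $m\in\reals_+^{d\times A}$, put $m_i(T)=\sum_{a\in T}m_{ia}$. Call $m$ \emph{valid} if $m_i(T)\le\vtil_i(T)$ for all $i$ and $T$. The \emph{record} of an ordered independent set $O=(a_1,a_2,\ldots)$ is the matrix with entries
\begin{align*}
 m_{i a_l}=\vtil_i(a_l\mid\{a_1,\ldots,a_{l-1}\})
\end{align*}
and zero columns outside $O$. By submodularity and monotonicity a record is valid, and by telescoping $m_i(O)=\vtil_i(O)$.

A \emph{library} is a list $L=(m^1,\ldots,m^N)$ of nonnegative matrices, each with at most $k$ nonzero columns. It is valid if all its matrices are. Define $\LP_L(\lambda)$ as the maximum of
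\begin{align}\label{eq:lp}
 \val_L(\lambda,z)=\sum_{i=1}^d\lambda_i\sum_{j=1}^N\sum_{a=1}^A m^j_{ia}z_{ija}
\end{align}
over triples $(\alpha,z,y)$ that satisfy, for all $i,j,a$,
\begin{align}\label{eq:constraints}
 0\le z_{ija}\le\alpha_{ij},\qquad \sum_{j}\alpha_{ij}\le1,\qquad \sum_j z_{ija}\le y_a,\qquad y\in\cP.
\end{align}
In words, component $i$ picks a stored set according to $\alpha_{i\cdot}$ and uses part of it, and a common fractional solution $y$ must accommodate each component.

We will use three immediate facts. If $L$ contains a record of $O$, then $\LP_L(\lambda)\ge\util_\lambda(O)$. If $L$ is valid, the coefficient of each $\lambda_i$ in \eqref{eq:lp} lies in $[0,1]$. If $\lambda\in\Delta$, changing the entries in $k$ columns of each matrix by at most $\epsilon$ changes \eqref{eq:lp} by at most $k\epsilon$.

The first lemma shows that the program certifies the quality of $y$.

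\begin{lemma}\label{lem:cert}
If $L$ is valid and $(\alpha,z,y)$ satisfies \eqref{eq:constraints}, then for all $\lambda\in\reals_+^d$ and $S\subseteq[A]$,
\begin{align*}
 \val_L(\lambda,z)\le\util_\lambda(S)+\sum_a y_a\,\util_\lambda(a\mid S).
\end{align*}
\end{lemma}

The second is the main structural result. We write $L\setminus j$ for $L$ with its $j$th matrix deleted.

\begin{lemma}\label{lem:loo}
Let $\lambda^1,\ldots,\lambda^N\in\reals_+^d$ and $O_1,\ldots,O_N\in\cI$ be arbitrary, and let $L$ consist of records of $O_1,\ldots,O_N$. Then
\begin{align}\label{eq:loo}
 \sum_{j=1}^N\LP_{L\setminus j}(\lambda^j)\ \ge\ \frac1{8\rho}\sum_{j=1}^N\util_{\lambda^j}(O_j)-(A+d)\max_j\util_{\lambda^j}(O_j).
\end{align}
\end{lemma}

The subtracted term does not grow with $N$. To see where the exponent comes from, suppose that each context puts equal weight on a subset of the components. If the subsets have more than $d^{2/3}$ members, then one solution, chosen without looking at the context, already earns a $d^{-1/3}$ share on average. If an item of $O_j$ is strongly associated with more than $d^{1/3}$ of the relevant components, then other stored sets that contain this item earn such a share. In the remaining case there are few relevant components and each item serves few of them. The matroid union theorem then shows that pieces sampled separately for each component can be packed together.

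By the minimax theorem, a single random library serves all weight vectors.

\begin{lemma}\label{lem:minimax}
Let $N=16\rho(A+d)$. There is a distribution $\cD$ over libraries of $N$ records such that
\begin{align*}
 \En_{L\sim\cD}\,\LP_L(\lambda)\ge\frac{\opt(\lambda)}{16\rho}\qquad\text{for all }\lambda\in\reals_+^d.
\end{align*}
\end{lemma}

\begin{remark}\label{rem:menu}
Recombination is essential. Optimal design \cite{KW}, applied to the vectors $(\vtil_i(S))_{i\le d}$, gives $\cO(d^2)$ feasible sets among which every $\lambda$ finds one of value at least $\opt(\lambda)/\sqrt d$. No short list does much better. Take $A=d=k^2$, the constraint $|S|\le k$, and $\vtil_i(S)=\ind\{i\in S\}$. Let $\lambda$ be uniform on a random $k$-subset $I$, so that $\opt(\lambda)=1$. Each feasible $S$ has $\log\En e^{|S\cap I|}\le e-1$. The best of $M$ fixed sets therefore earns at most $(2+\log M)/\sqrt d$ on average.
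\end{remark}

\section{Contextual Bandit Algorithms}\label{sec:algos}

The two algorithms differ in how they obtain a library. With arbitrary contexts, individual components need not be identifiable from the rewards. The first algorithm therefore estimates nothing about them and competes with all libraries at once, which is affordable because a library has a short description. The second assumes enough variation in the weights to measure records directly.

For a base $S$, let $\cB(S)$ consist of $S$ and all bases reached from it by one swap, so that $|\cB(S)|\le kA$. For bases $S$ and $B$, fix a bijection $\phi_{S,B}:B\to S$ that is the identity on $S\cap B$ and for which $S-\phi_{S,B}(a)+a$ is a base for every $a\in B$. Such a bijection exists by \cite[Corollary 39.12a]{Sch}.

\subsection{Exponential weights over libraries}

\begin{assumption}\label{ass:class}
The learner knows a finite class $\Lambda$ of maps $\cX\to\Delta$, one of which satisfies $\norm{\lambda(x)-\lambda^*(x)}_1\le1/n$ for all $x\in\cX$.
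\end{assumption}

Known weights correspond to $|\Lambda|=1$. Let $\cL$ be the set of all libraries of $N=16\rho(A+d)$ matrices whose entries are multiples of $1/(nk)$ in $[0,1]$. The set of policies is $\Pi=\Lambda\times\cL$. There are at most $A^k(nk+1)^{dk}$ choices for each matrix, so
\begin{align}\label{eq:count}
 \log|\Pi|\le\log|\Lambda|+\cO\big(kd^{4/3}(A+d)\log(nA)\big).
\end{align}

On round $t$, policy $\pi=(\lambda,L)$ solves $\LP_L(\lambda(x_t))$ and obtains $y^\pi_t\in\cP$. Writing $y_t^\pi$ as a mixture of independent sets and extending each to a base gives a random base $B$ with $\Prob(a\in B)\ge y^\pi_{t,a}$. This defines a Markov kernel $Q^\pi_t$ on bases: from $S$, draw $B$, draw $a\in B$ uniformly, and move to $S-\phi_{S,B}(a)+a$.

\begin{algorithm}
\caption{Exponential weights over libraries}\label{alg:one}
\begin{algorithmic}[0]
\State Set $\eta=\sqrt{\log|\Pi|/(kAn)}$ and let $w_1$ be uniform on $\Pi$
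\For{$t=1,\ldots,n$}
\State Observe $x_t$ and find a stationary distribution $\nu_t$ of $\sum_\pi w_t(\pi)Q_t^\pi$
\State Draw $\Shat_t\sim\nu_t$, play $S_t\sim p_t=\frac12\delta_{\Shat_t}+\frac12\mathrm{unif}(\cB(\Shat_t))$, and observe $r_t$
\State Set $\widehat\ell_t(\pi)=(1-r_t)\,Q^\pi_t(\Shat_t,S_t)/p_t(S_t)$ and $w_{t+1}(\pi)\propto w_t(\pi)\exp(-\eta\widehat\ell_t(\pi))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass:class} hold and let $c=1/(64\rho)$. For all components and all adaptively chosen contexts, Algorithm~\ref{alg:one} satisfies
\begin{align*}
 \Reg_c(n)=\cO\Big(k\sqrt{kAn\big(\log|\Lambda|+kd^{4/3}(A+d)\log(nA)\big)}\Big).
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $\lambda_t=\lambda^*(x_t)$ and $\util_t=\util_{\lambda_t}$, and let $\En_t$ condition on the past and on $x_t$. Since $Q^\pi_t(S,\cdot)$ is supported on $\cB(S)$,
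\begin{align*}
 \En_t\widehat\ell_t(\pi)=1-\En_t(Q_t^\pi\util_t)(\Shat_t),\qquad
 \En_t\langle w_t,\widehat\ell_t\rangle=1-\En_t\util_t(\Shat_t).
\end{align*}
The second identity uses the stationarity of $\nu_t$. Also $0\le\widehat\ell_t\le2kA$, so $\En_t\langle w_t,\widehat\ell_t^{\,2}\rangle\le2kA$. For nonnegative losses, exponential weights satisfies
\[
 \sum_t\big(\langle w_t,\widehat\ell_t\rangle-\widehat\ell_t(\pi)\big)\le\frac{\log|\Pi|}{\eta}+\frac\eta2\sum_t\langle w_t,\widehat\ell_t^{\,2}\rangle.
\]
Hence, for each fixed $\pi$,
\begin{align}\label{eq:swap}
 \En\sum_{t=1}^n\big[(Q_t^\pi\util_t)(\Shat_t)-\util_t(\Shat_t)\big]\le2\sqrt{kAn\log|\Pi|}.
\end{align}

For a base $S$ and $a'=\phi_{S,B}(a)$, submodularity gives
\[
 \util_t(S-a'+a)-\util_t(S)\ge\util_t(a\mid S)-\util_t(a'\mid S-a').
\]
It also gives $\sum_{a'\in S}\util_t(a'\mid S-a')\le\util_t(S)$. Summing over $a\in B$ and averaging over $B$, we obtain
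\begin{align}\label{eq:local}
 k\big[(Q_t^\pi\util_t)(S)-\util_t(S)\big]\ge\sum_a y^\pi_{t,a}\,\util_t(a\mid S)-\util_t(S).
\end{align}

Now take $L$ in the support of the distribution $\cD$ of Lemma~\ref{lem:minimax}. Rounding its entries down gives a valid library $L'\in\cL$. Let $\pi=(\lambda,L')$, with $\lambda$ as in Assumption~\ref{ass:class}. The solution $z$ found by $\pi$ on round $t$ satisfies
\[
 \val_{L'}(\lambda_t,z)\ge\LP_{L'}(\lambda_t)-2/n\ge\LP_L(\lambda_t)-3/n.
\]
By Lemma~\ref{lem:cert}, the right-hand side of \eqref{eq:local} is then at least $\LP_L(\lambda_t)-3/n-2\util_t(S)$. Since $\En_t\util_t(S_t)\ge\frac12\En_t\util_t(\Shat_t)$, inequality \eqref{eq:swap} yields
\begin{align*}
 \En\sum_{t=1}^n\big[\LP_L(\lambda_t)-4\util_t(S_t)\big]\le2k\sqrt{kAn\log|\Pi|}+3.
\end{align*}
The distribution $\cD$ does not depend on the contexts. Average over $L\sim\cD$, apply Lemma~\ref{lem:minimax} to each $\lambda_t$, divide by $4$, and use \eqref{eq:count}.
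\end{proof}

\subsection{A polynomial-time method}

The second algorithm needs an eigenvalue condition, similar in purpose to the one used in \cite{FR} for sums of generalized linear models.

\begin{assumption}\label{ass:iid}
The vectors $\lambda_t=\lambda^*(x_t)$ are observed and i.i.d., with $\En\lambda_t\lambda_t^\top\succeq\kappa I$ for a known $\kappa>0$. Given the past, $\lambda_t$ and $S_t$, the law of $r_t$ depends only on $(\lambda_t,S_t)$.
\end{assumption}

To \emph{query} a set $S\in\cI$, play it for $n_0$ rounds and let $\widehat\Sigma$ and $\widehat b$ be the averages of $\lambda_t\lambda_t^\top$ and $r_t\lambda_t$ over those rounds. The answer is a vector $\widehat\vtil(S)$ that minimizes $\norm{\widehat\Sigma v-\widehat b}_2$ over $v\in[0,1]^d$. We set $\widehat\vtil(\emptyset)=0$.

\begin{algorithm}
\caption{Explore, then recombine}\label{alg:two}
\begin{algorithmic}[0]
\State Set $N=\lceil n^{1/4}\rceil$, $\epsilon=n^{-1/4}$ and $n_0=\lceil36d^3(\kappa\epsilon)^{-2}\log(2dn)\rceil$
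\For{$j=1,\ldots,N$, using a block of $1+kAn_0$ rounds (play $\emptyset$ in unused rounds)}
\State Let $\lambda^j$ be the weight vector of the first round of the block, and set $O_j=\emptyset$
\While{$O_j$ is not a base}
\State Query $O_j+a$ for every $a\notin O_j$ with $O_j+a\in\cI$
\State Pick $a$ maximizing $\langle\lambda^j,\widehat\vtil(O_j+a)\rangle$
\State Set $\widehat m^j_{ia}=[\widehat\vtil_i(O_j+a)-\widehat\vtil_i(O_j)]_+$ for all $i$, and append $a$ to $O_j$
\EndWhile
\EndFor
\State Let $\widehat L=(\widehat m^1,\ldots,\widehat m^N)$, with all unassigned entries equal to zero
\For{each remaining round $t$}
\State Solve $\LP_{\widehat L}(\lambda_t)$, and play the set obtained from $y$ by swap rounding \cite{CVZ}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:efficient}
Let Assumption~\ref{ass:iid} hold and let $c=1/(26\rho)$. Given an independence oracle for $\cM$, Algorithm~\ref{alg:two} runs in polynomial time and satisfies
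\begin{align*}
 \Reg_c(n)=\cO\big(kAd^3\kappa^{-2}\,n^{3/4}\log(dn)\big).
\end{align*}
\end{proposition}

\section{Optimality of the Multiplicative Constant}\label{sec:lower}

The next result applies to the settings of both algorithms.

\begin{proposition}\label{prop:lower}
Let $\tau\ge2$ and $d\ge(20\tau)^3$ be integers. There exist $A$ with $d\le A\le d^{8\tau}$, a cardinality constraint $|S|\le k$, and a distribution of weight vectors with $\En\lambda\lambda^\top\succeq d^{-4/3}I$ such that the following holds. Let the weights be observed i.i.d.\ draws from this distribution, and let the rewards be Bernoulli. For every learner and every $n\le A^\tau$, and for every $c\in[0,1]$, there are components for which
\begin{align*}
 \Reg_c(n)\ge n\Big(\frac c2-\frac{212\,\tau}{d^{1/3}}\Big).
\end{align*}
Consequently, a guarantee $\Reg_c(n)\le(Ad)^Cn^{1-\delta}$ for all instances with $d$ components requires
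\begin{align*}
 c\le848\,\lceil(2C+2)/\delta\rceil\,d^{-1/3}.
\end{align*}
\end{proposition}

We now describe the instance. Let $q$ be the power of two with $q^3\le d<8q^3$, and let $\F$ be the field of size $q$. Put
\[
 b=10\tau,\qquad K=4(b+1),\qquad k=q^2,
\]
and note that $q>b$. We index $q^3$ of the components by the points of $\F^3$ and set the others to zero.

An \emph{item} is a pair $(\gamma,g)$ of polynomials in $\F[X]$ with $\deg\gamma\le2$ and $\deg g\le2b$. Thus $A=q^{2b+4}$, which lies between $d$ and $d^{8\tau}$. The item passes through the $q$ points $(\xi,\gamma(\xi),g(\xi))$, $\xi\in\F$. Let $V_i$ be the set of items that pass through the point $i$.

A \emph{surface} is a polynomial $P\in\F[X,Y]$ in the span of the monomials $X^eY^{e'}$ with $e+2e'\le2b$. There are $q^{(b+1)^2}$ surfaces. The points and the items on $P$ are
\begin{align*}
 I_P=\{(\xi,\zeta,P(\xi,\zeta)):\xi,\zeta\in\F\},\qquad U_P=\{(\gamma,P(X,\gamma(X))):\deg\gamma\le2\},
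\end{align*}
so $|I_P|=q^2$ and $|U_P|=q^3$. Counting roots gives two properties.
\begin{itemize}
\item[(a)] An item outside $U_P$ passes through at most $2b$ points of $I_P$. Indeed, $g(X)-P(X,\gamma(X))$ is nonzero and has degree at most $2b$.
\item[(b)] If $P\ne P'$, then $|U_P\cap U_{P'}|\le b$. Indeed, $P-P'$ is a nonzero polynomial of degree at most $b$ in $Y$ over the field $\F(X)$, and each shared item gives a different root $\gamma$.
\end{itemize}

The context associated with $P$ puts uniform weight on $I_P$. By (a), only items of $U_P$ can be of much use in this context. We will arrange that these items are almost entirely redundant with one another, apart from a hidden $1/q$ fraction. This has to be done for many surfaces at once, using the same components. An item is described by about $2b$ field elements and a surface by about $b^2$, which leaves room for a family of surfaces much larger than the ground set.

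\begin{lemma}\label{lem:sparse}
There is a set $\cQ$ of $A^\tau$ surfaces such that every nonempty $J\subseteq\cQ$ with $|J|\le2q$ has a member $P$ with $\big|U_P\cap\bigcup_{P'\in J\setminus\{P\}}U_{P'}\big|<K$.
\end{lemma}

This is the kind of expansion required by the construction of Balcan and Harvey.

\begin{lemma}[adapted from \cite{BH}]\label{lem:bh}
Choose any sets $O_P\subseteq U_P$ for $P\in\cQ$, and let $R_P=U_P\setminus O_P$. There is a monotone submodular $f:2^{[A]}\to[0,q]$ with $f(\emptyset)=0$ such that, for every $P\in\cQ$,
\begin{align*}
 f(S)\le2K+|S\setminus R_P|\quad\text{for all }S,\qquad f(T)=\min\{q,|T|\}\quad\text{for all }T\subseteq O_P.
\end{align*}
\end{lemma}

The components are $\vtil_i(S)=f(S\cap V_i)/q$, with the sets $O_P$ drawn independently at random. The proof of Proposition~\ref{prop:lower} uses only the fact that the learner has received at most $A^\tau$ bits about these sets. The obstruction therefore also applies to any summary of that length, even one computed with full knowledge of the components.

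\section{Examples}\label{sec:examples}

\subsection{Mixtures of user intents}

In the example of the Introduction the weights are known. Proposition~\ref{prop:main} applies with $|\Lambda|=1$, and Proposition~\ref{prop:efficient} applies when the queries are i.i.d.\ and sufficiently varied. The ratio depends on the number of intents, and not on the size of the catalogue or of the slate. By Proposition~\ref{prop:lower}, a constant ratio with polynomial regret needs an assumption on the components beyond diminishing returns. Some modeling assumption, such as the regression oracle of \cite{FR}, is therefore necessary for that goal even when the dependence on the context is linear and known.

\subsection{Sums of GLMs with unknown components}

Let $\sigma:\reals\to[0,1]$ be $1$-Lipschitz, and let $M_1,\ldots,M_d$ be known matrices with $\norm{M_ix}_2\le1$ on $\cX$. Consider
\begin{align*}
 \util^*(S,x)=\frac1d\sum_{i=1}^d\sigma(\theta^\top M_ix)\,\vtil_i(S),\qquad\theta\in\reals^p,\quad\norm\theta_2\le1.
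\end{align*}
This is the sum-of-GLMs model of \cite{FR} with context-free components, except that both $\theta$ and the $\vtil_i$ are now unknown. The weight vector is $1$-Lipschitz in $\theta$ from $\ell_2$ to $\ell_1$. A $1/n$-net of the unit ball thus verifies Assumption~\ref{ass:class} with $\log|\Lambda|\le p\log(3n)$. Proposition~\ref{prop:main} gives ratio $1/(64\rho)$ and regret $\mathrm{poly}(A,d,p)\sqrt{n\log n}$, with no distributional assumption on the contexts. Whether this guarantee is achievable in polynomial time remains open.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Fix $i,j$ with $\alpha_{ij}>0$. For every set $T$,
\[
 m^j_i(T)\le\vtil_i(T)\le\vtil_i(S)+\sum_{a\in T}\vtil_i(a\mid S).
\]
Take expectations over a random $T$ with $\Prob(a\in T)=z_{ija}/\alpha_{ij}$, multiply by $\alpha_{ij}$, and sum over $j$. By \eqref{eq:constraints}, this gives $\sum_{j,a}m^j_{ia}z_{ija}\le\vtil_i(S)+\sum_ay_a\vtil_i(a\mid S)$. Multiply by $\lambda_i$ and sum over $i$.
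\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $u_j=\util_{\lambda^j}(O_j)$. Deleting the indices with $u_j=0$ can only lower the left-hand side of \eqref{eq:loo}, so assume that all $u_j$ are positive. Put $\mu_j=u_j/\sum_lu_l$ and $\mu^*=\max_j\mu_j$, and replace $\lambda^j$ by $\lambda^j/u_j$. From now on $j$ is a random index with law $\mu$. Let
\begin{align*}
 \ell_j=\LP_{L\setminus j}(\lambda^j),\qquad\beta=\rho\big(\En\ell_j+(A+d)\mu^*\big).
\end{align*}
Since $\LP$ is positively homogeneous in $\lambda$, the claim is that $\beta\ge1/8$.

Write $v_{ij}=\vtil_i(O_j)$ and $s_{ij}=\lambda^j_iv_{ij}$, so that $\sum_is_{ij}=1$. Let $\bar y_a=\Prob(a\in O_j)$ and note that $\bar y\in\cP$. When $\bar y_a>0$, let $\bar v_{ia}=\En[v_{ij}\mid a\in O_j]$. Define
\begin{align*}
 I_j=\{i:s_{ij}>\rho^{-2}\},\qquad
 H_{ij}=\{a\in O_j:\ i\in I_j\text{ and }\lambda^j_i\bar v_{ia}>\rho^{-2}\},\qquad
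 G_{ij}=O_j\setminus H_{ij}.
\end{align*}
Then $|I_j|\le\rho^2$. Call $j$ \emph{crowded} if $\sum_i\lambda^j_i\bar v_{ia}>1/\rho$ for some $a\in O_j$. If $j$ is not crowded, each item belongs to $H_{ij}$ for at most $\rho$ values of $i$. Since $\sum_i\lambda^j_im^j_i(O_j)=1$,
\begin{align}\label{eq:split}
 1\le\Prob(j\text{ crowded})+G+H,
\end{align}
where
\begin{align*}
 G=\En\sum_i\lambda^j_im^j_i(G_{ij}),\qquad
 H=\En\Big[\ind\{j\text{ not crowded}\}\sum_{i\in I_j}\lambda^j_im^j_i(H_{ij})\Big].
\end{align*}

We will construct solutions that use the whole library, so we first bound the cost of removing record $j$. Let $(\alpha,z,y)$ be a random feasible solution for $L$ in which $\alpha$ is independent of $j$. The variables $z$ and $y$ may depend on $j$. Removing record $j$ lowers $\val_L(\lambda^j,z)$ by at most $\sum_i\alpha_{ij}s_{ij}\le\sum_i\alpha_{ij}$. The expectation of this loss is at most $\mu^*\En\sum_{i,l}\alpha_{il}\le d\mu^*$. Therefore
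\begin{align}\label{eq:delete}
 \En\,\val_L(\lambda^j,z)\le\En\ell_j+d\mu^*\le\beta/\rho.
\end{align}

\emph{Step 1: crowded indices.} Suppose that $a\in O_j$ witnesses that $j$ is crowded. We have $\util_{\lambda^j}(O_l)\le\ell_j$ for $l\ne j$, and $\util_{\lambda^j}(O_j)=1$. Hence
\begin{align*}
 \frac1\rho<\sum_{l:\,a\in O_l}\frac{\mu_l}{\bar y_a}\,\util_{\lambda^j}(O_l)\le\ell_j+\frac{\mu^*}{\bar y_a}.
\end{align*}
Thus $\ind\{j\text{ crowded}\}\le\rho(\ell_j+\sum_{a\in O_j}\mu^*/\bar y_a)$. Since $\En\sum_{a\in O_j}1/\bar y_a\le A$, we get $\Prob(j\text{ crowded})\le\beta$.

\emph{Step 2: the term $G$.} If $a\in G_{ij}$, then either $s_{ij}\le\rho^{-2}$, or $\bar v_{ia}>0$ and $s_{ij}\le\rho^{-2}v_{ij}/\bar v_{ia}$. By the definition of $\bar v_{ia}$, it follows that
\begin{align}\label{eq:load}
 \En\big[s_{ij}\ind\{a\in G_{ij}\}\big]\le2\rho^{-2}\bar y_a.
\end{align}
Let $Z_i=\En s_{ij}+2\rho^{-2}$, so that $\sum_iZ_i=1+2d/\rho^2\le3\rho$. Set
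\[
 \alpha_{il}=\mu_ls_{il}/Z_i,\qquad z_{ila}=\alpha_{il}\ind\{a\in G_{il}\},\qquad y=\bar y.
\]
This solution is feasible by \eqref{eq:load}. Write $g_{ij}=m^j_i(G_{ij})\le v_{ij}$. The coefficient of $\lambda_i$ in the objective is
\[
 \varphi_i=\En[s_{ij}g_{ij}]/Z_i\ge\En[\lambda^j_ig_{ij}^2]/Z_i.
\]
Two applications of Cauchy--Schwarz, followed by \eqref{eq:delete}, give
\begin{align*}
 G=\sum_i\En[\lambda^j_ig_{ij}]\le\sum_i\sqrt{Z_i\,\varphi_i\,\En\lambda^j_i}
 \le\sqrt{3\rho\;\En\,\val_L(\lambda^j,z)}\le\sqrt{3\beta}.
\end{align*}

\emph{Step 3: the term $H$.} Consider only components $i$ that belong to some $I_l$. Let $\nu_i$ be the distribution on indices with
\[
 \nu_i(l)\propto\mu_l\lambda^l_i\ind\{i\in I_l\}.
\]
Draw $l(i,1),\ldots,l(i,\rho)$ from $\nu_i$, with all draws independent of each other and of $j$. Put $l(i,0)=j$. For $0\le h\le\rho$ and $a\in H_{i,l(i,h)}$, create a \emph{token} $(i,h,a)$ of weight $m^{l(i,h)}_{ia}$. The tokens with the same $(i,h)$ form a \emph{batch}. Let $T_i$ be batch $(i,0)$, and let $W_i$ be the union of batches $(i,1),\ldots,(i,\rho)$.

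Regard each token as a parallel copy of its item in $\cM$, and let $\rk$ be the rank function of the resulting matroid. The largest weight of an independent subset of a set $Y$ of tokens is
\begin{align}\label{eq:levels}
 \omega(Y)=\int_0^\infty\rk\big(\{\text{tokens of $Y$ with weight}>\theta\}\big)\,d\theta.
\end{align}
This formula expresses the optimality of the greedy algorithm and holds in every matroid. It shows that $\omega$ is monotone and submodular.

The \emph{scaled weight} of $(i,h,a)$ is $\lambda^j_i$ times its weight. Let $\Gamma$ be the largest scaled weight of a subset of $\bigcup_{i\in I_j}W_i$ that can be partitioned into $\rho$ independent sets. Select such a subset, and let $y\in\cP$ be the average of the indicator vectors of the $\rho$ underlying sets of items. Put
\[
 \alpha_{il}=\tfrac1\rho\big|\{h\ge1:l(i,h)=l\}\big|,\qquad
 z_{ila}=\tfrac1\rho\big|\{h\ge1:l(i,h)=l,\ (i,h,a)\text{ selected}\}\big|.
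\]
This solution is feasible, its value at $\lambda^j$ is $\Gamma/\rho$, and $\alpha$ is independent of $j$. By \eqref{eq:delete},
\begin{align}\label{eq:gamma}
 \En\Gamma\le\beta.
\end{align}

We claim that whenever $j$ is not crowded,
\begin{align}\label{eq:union}
 \sum_{i\in I_j}\lambda^j_im^j_i(H_{ij})\le\Gamma+\sum_{i\in I_j}\lambda^j_i\,\omega(T_i\mid W_i).
\end{align}
Fix $\theta>0$. Let $T_i'$ and $W_i'$ consist of the tokens of $T_i$ and $W_i$ with scaled weight above $\theta$, and let $W'=\bigcup_{i\in I_j}W_i'$. By the matroid union theorem \cite[Chapter 42]{Sch}, the unions of $\rho$ independent sets form a matroid whose rank function satisfies
\[
 \rk_\rho(W')=\min_{Y\subseteq W'}\big(|W'\setminus Y|+\rho\,\rk(Y)\big).
\]
Let $Y$ attain the minimum. Extend a basis of $Y$ by as many items of the independent set $O_j$ as possible. The set $E$ of items of $O_j$ that are not added has $|E|\le\rk(Y)$. The tokens of $T_i'$ are copies of distinct items of $O_j$. If $e_i$ of them are copies of items of $E$, then
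\begin{align*}
 |T_i'|-e_i\le\rk(T_i'\mid Y)\le\rk(W_i'\mid Y)+\rk(T_i'\mid W_i'\cup Y)\le|W_i'\setminus Y|+\rk(T_i'\mid W_i').
\end{align*}
As $j$ is not crowded, $\sum_{i\in I_j}e_i\le\rho|E|\le\rho\,\rk(Y)$. The sets $W_i'$ are disjoint, so summing gives
\[
 \sum_{i\in I_j}|T_i'|\le\rk_\rho(W')+\sum_{i\in I_j}\rk(T_i'\mid W_i').
\]
Integrating over $\theta$, and using \eqref{eq:levels} in both matroids, proves \eqref{eq:union}.

It remains to bound the last sum in \eqref{eq:union}. If $j$ is drawn from $\nu_i$ instead of $\mu$, the $\rho+1$ batches of component $i$ are i.i.d.\ as weighted sets of items. By submodularity, the expected increments of $\omega$ along i.i.d.\ batches are nonincreasing. Under this law, therefore, $\En\,\omega(T_i\mid W_i)\le\En\,\omega(W_i)/\rho$. Multiply by the normalizing constant of $\nu_i$ and sum over $i$. Back under $j\sim\mu$, this reads
\begin{align}\label{eq:exchange}
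 \En\sum_{i\in I_j}\lambda^j_i\,\omega(T_i\mid W_i)\le\frac1\rho\,\En\sum_{i\in I_j}\lambda^j_i\,\omega(W_i).
\end{align}
The sum on the right has at most $\rho^2$ terms, and any $\rho$ of them add up to at most $\Gamma$. So the right-hand side of \eqref{eq:exchange} is at most $\En\Gamma$. Together with \eqref{eq:gamma} and \eqref{eq:union}, this gives $H\le2\beta$.

Substituting the three bounds into \eqref{eq:split} yields $1\le3\beta+\sqrt{3\beta}$. Since $3/8+\sqrt{3/8}<1$, we conclude that $\beta>1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
By homogeneity, it suffices to consider vectors with $\opt(\lambda)=1$. Given a finitely supported distribution on such vectors, draw $N+1$ of them independently and apply Lemma~\ref{lem:loo} with a fixed ordered optimal set for each vector. By symmetry, the library $L$ formed from the first $N$ draws satisfies
\begin{align*}
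 \En\,\LP_L(\lambda^{N+1})\ge\frac1{8\rho}-\frac{A+d}{N+1}\ge\frac1{16\rho}.
\end{align*}
Hence some library achieves this value against the given distribution. There are finitely many libraries of $N$ records. By the minimax theorem, for every finite set of vectors there is a distribution $\cD$ that achieves $1/(16\rho)$ on each of them. Each vector imposes a closed condition on $\cD$, and $\cD$ ranges over a compact simplex. One distribution therefore satisfies all the conditions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
The exploration phase lasts $N(1+kAn_0)$ rounds, which is within the claimed bound. We may therefore assume that it ends before round $n$. In particular, there are at most $n$ queries.

Consider a query of $S$. Let $v=(\vtil_i(S))_{i\le d}$, $\widehat v=\widehat\vtil(S)$, $\Sigma=\En\lambda_t\lambda_t^\top$ and $\epsilon'=\kappa\epsilon/(3d^{3/2})$. By Hoeffding's inequality, all entries of $\widehat\Sigma-\Sigma$ and $\widehat\Sigma v-\widehat b$ have magnitude at most $\epsilon'$, except with probability $4d^2e^{-n_0\epsilon'^2/2}\le n^{-2}$. In that case
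\begin{align*}
 \kappa\norm{\widehat v-v}_2\le\norm{\widehat\Sigma(\widehat v-v)}_2+\norm{(\widehat\Sigma-\Sigma)(\widehat v-v)}_2\le2\sqrt d\,\epsilon'+d^{3/2}\epsilon'\le\kappa\epsilon.
\end{align*}
So the event $\mathcal E$ that every answer is accurate to $\epsilon$ in each coordinate has probability at least $1-1/n$.

Let $B$ be an optimal base for $\lambda^j$. Each $a\in B$ was a candidate at the step at which $\phi_{O_j,B}(a)$ was appended. On $\mathcal E$, the marginal $\util_{\lambda^j}(a\mid O_j)$ is therefore at most the true gain of that step plus $2\epsilon$. Summing over $a\in B$ gives $\util_{\lambda^j}(O_j)\ge\opt(\lambda^j)/2-k\epsilon$.

Let $L$ consist of the true records of $O_1,\ldots,O_N$, and fix a round $t$ after exploration. For the analysis, run one more independent block with $\lambda^{N+1}=\lambda_t$. The $N+1$ pairs $(\lambda^j,O_j)$ are i.i.d., so Lemma~\ref{lem:loo} and symmetry give
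\begin{align}\label{eq:iid}
 \En\,\LP_L(\lambda_t)\ge\frac{\En\,\util_{\lambda^1}(O_1)}{8\rho}-\frac{A+d}{N+1}
 \ge\frac{\En\,\opt(\lambda_t)}{16\rho}-k\epsilon-\frac1n-\frac{A+d}N.
\end{align}
On $\mathcal E$, the entries of $\widehat L$ are within $2\epsilon$ of those of $L$. The solution $(\alpha,z,y)$ found on round $t$ then has $\val_L(\lambda_t,z)\ge\LP_L(\lambda_t)-4k\epsilon$.

Let $F(y)$ be the expected value of $\util_{\lambda_t}$ on a set that contains each item $a$ independently with probability $y_a$. Averaging Lemma~\ref{lem:cert} over such a set with marginals $\theta y$ gives
\[
 \frac{d}{d\theta}F(\theta y)\ge\val_L(\lambda_t,z)-F(\theta y),\qquad\theta\in[0,1].
\]
Hence $F(y)\ge(1-e^{-1})\val_L(\lambda_t,z)$, as in \cite{CCPV}. Swap rounding \cite{CVZ} converts any $y\in\cP$, in polynomial time and without access to the objective, into a random independent set of expected value at least $F(y)$. Combine these bounds with \eqref{eq:iid}, $\LP_L(\lambda_t)\le1$ and $(1-e^{-1})/16>1/26$. The expected regret on round $t$ is then at most
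\[
 5k\epsilon+\frac2n+\frac{A+d}N.
\]
Summing over $t$ and adding the length of the exploration phase proves the bound.

Each query solves a convex quadratic program. The program \eqref{eq:lp}--\eqref{eq:constraints} has polynomially many variables, and separation over $\cP$ takes polynomial time given an independence oracle \cite[Chapter 40]{Sch}. This proves the claim on running time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Draw $M=A^\tau=q^{\tau(20\tau+4)}$ surfaces independently and uniformly. In an ordered tuple of distinct draws, call a member $P$ \emph{pinned} if at least $b+1$ items of $U_P$ lie on earlier members.

Consider a tuple of length $h\le2q$. The earlier members carry at most $2q\cdot q^3\le q^5$ items. By (b), any $b+1$ items lie together on at most one surface. Conditionally on its predecessors, a member is therefore pinned with probability at most
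\[
 q^{5(b+1)-(b+1)^2}=q^{-(b+1)(b-4)}.
\]
For $b=10\tau$ and $\tau\ge2$ we have $\tau(20\tau+4)+2\le(b+1)(b-4)/3$. The probability that some tuple of some length $h\le2q$ has at least $h/3$ pinned members is thus at most
\begin{align*}
 \sum_{h\ge1}M^h\,2^h\,q^{-(b+1)(b-4)h/3}\le\sum_{h\ge1}(2/q^2)^h<1.
\end{align*}
Fix an outcome with no such tuple.

Suppose that in some nonempty set $J$ of at most $2q$ draws, every member shares at least $K$ items with the others. Mark $K$ shared items for each member, and order $J$ uniformly at random. Each marked item lies on an earlier member with probability at least $1/2$. For a given member, the number $Z\le K$ of such items has mean at least $K/2$, so $\Prob(Z\ge K/4)\ge1/3$. Since $K/4=b+1$, some ordering has at least $|J|/3$ pinned members, a contradiction. Finally, the draws are distinct, because two equal draws would share $q^3\ge K$ items.
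\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bh}]
For $J\subseteq\cQ$, let $R_J=\bigcup_{P\in J}R_P$. Define
\begin{align*}
 \psi(S,J)=|S\cup R_J|-\sum_{P\in J}(|R_P|-2K),\qquad f(S)=\min\Big\{q,\ \min_{|J|\le q}\psi(S,J)\Big\}.
\end{align*}
If $|J|\le2q$, removing members one at a time by Lemma~\ref{lem:sparse} shows that $\sum_{P\in J}|R_P|-|R_J|\le K|J|$. Hence
\begin{align}\label{eq:psi}
 \psi(S,J)\ge|S\setminus R_J|+K|J|\qquad\text{whenever }|J|\le2q.
\end{align}
So $f$ is nonnegative. It is clearly monotone, and $J=\emptyset$ gives $f(S)\le|S|$.

We next check that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. If $f(S)$ or $f(S')$ equals $q$, this follows from monotonicity and $f\le q$. Otherwise let $J$ and $J'$ attain the two minima. As a function of the pair $(S,J)$, $\psi$ is a coverage function minus an additive one. Therefore
\[
 f(S)+f(S')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J').
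\]
The second term is at least $f(S\cap S')$. The first is at least $f(S\cup S')$: this holds by definition if $|J\cup J'|\le q$, and otherwise the term exceeds $q$ by \eqref{eq:psi}.

Taking $J=\{P\}$ gives $f(S)\le2K+|S\setminus R_P|$. If $T\subseteq O_P$, then $T$ is disjoint from $R_P$ and, by (b), meets each other $R_{P'}$ in at most $b$ items. By \eqref{eq:psi}, $\psi(T,J)\ge|T|+(K-b)|J|\ge|T|$ for $|J|\le q$. Thus $f(T)=\min\{q,|T|\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\lambda^P$ be the uniform distribution on $I_P$. With probability $1-1/q$, the weight vector is $\lambda^P$ for a uniformly random $P\in\cQ$. Otherwise it is a uniformly random standard basis vector of $\reals^d$. Thus $\En\lambda\lambda^\top\succeq(qd)^{-1}I\succeq d^{-4/3}I$.

Partition $U_P$ into $q^2$ classes of size $q$, according to the linear and quadratic coefficients of $\gamma$. Each point of $I_P$ lies on exactly one item of each class. Form $O_P$ by choosing one item uniformly from each class, independently over classes and surfaces. Then $|O_P|=k$. Take $f$ from Lemma~\ref{lem:bh} and set $\vtil_i(S)=f(S\cap V_i)/q$. These functions are monotone and submodular, take values in $[0,1]$, and vanish at $\emptyset$. Expectations below include the choice of the sets $O_P$.

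\emph{The benchmark.} For $i\in I_P$, the count $Z=|O_P\cap V_i|$ is binomial with mean $q$ and variance at most $q$. So $\En\min\{q,Z\}=q-\frac12\En|Z-q|\ge q-\sqrt q/2$. By Lemma~\ref{lem:bh}, the expected optimum on each round is at least
\[
 \Big(1-\frac1q\Big)\Big(1-\frac1{2\sqrt q}\Big)\ge\frac12.
\]

\emph{The learner.} An item outside $R_P$ either belongs to $O_P$ and passes through $q$ points of $I_P$, or lies outside $U_P$ and by (a) passes through at most $2b$ of them. For $|S|\le k$, Lemma~\ref{lem:bh} therefore gives
\begin{align}\label{eq:reward}
 \util_{\lambda^P}(S)\le\frac1{q^3}\sum_{i\in I_P}\big(2K+|(S\cap V_i)\setminus R_P|\big)\le\frac{2K+2b}q+\frac{|S\cap O_P|}{q^2}.
\end{align}

Fix a round $t\le|\cQ|$. Condition on the learner's random seed and on the earlier weight vectors, which are independent of the sets $O_P$. The learner's response to $\lambda^P$ is then a fixed function $S(r,P)$ of the reward string $r\in\{0,1\}^{t-1}$. For each fixed $r$, the variable
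\[
 Y_r=\sum_{P\in\cQ}|S(r,P)\cap O_P|
\]
is a sum of independent Bernoulli variables, one for each surface and class. Its mean is at most $|\cQ|k/q=q|\cQ|$. Hence $\log\En e^{Y_r}\le(e-1)q|\cQ|$, and
\begin{align*}
 \En\max_rY_r\le\log\sum_r\En e^{Y_r}\le(t-1)\log2+(e-1)q|\cQ|\le2q|\cQ|.
\end{align*}
The current weight vector is independent of the past and of the sets $O_P$. Given that it comes from a surface $P$, we thus have $\En|S_t\cap O_P|\le2q$. By \eqref{eq:reward}, the expected reward on round $t$ is at most
\begin{align*}
 \frac{2K+2b+2}q+\frac1q=\frac{100\tau+11}q\le\frac{212\,\tau}{d^{1/3}}.
\end{align*}
The stated regret bound holds on average over the sets $O_P$, and hence for some fixed choice of them.

For the last claim, take $\tau=\lceil(2C+2)/\delta\rceil$ and suppose that $c>848\,\tau d^{-1/3}$. Since $c\le1$, we have $d\ge(20\tau)^3$, so the construction applies. At $n=A^\tau$ the regret is at least $212\,\tau d^{-1/3}n>n/A$. This contradicts the guarantee, because $(Ad)^Cn^{1-\delta}\le A^{2C-\tau\delta}n\le n/A^2$.
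\end{proof}

\end{document}
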